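# Asymptotically Efficient Index Rules with Few Scheduled Revisions

Claude

*Autonomous unpublished manuscript*

## Setup

Of $N$ arms, exactly $m$ are played at each step, $1\le m<N$. Successive plays of arm $j$ yield iid rewards $X^j(1),X^j(2),\dots$ with density $f(x,\theta_j)$ relative to a measure $\nu$, and different arms are independent. The family $f$ is known, but the configuration $C=(\theta_1,\dots,\theta_N)\in\mathbb R^N$ is not. The mean $\mu(\theta)$ increases with $\theta$. The *count* $T^j(t)$ is the number of plays of arm $j$ in the first $t$ steps.

Let $\theta_*$ be the $m$th largest parameter. Adapting the terms of Anantharam and Varaiya [1], call arm $j$ *best*, *border* or *worst* according as $\theta_j$ is above, equal to or below $\theta_*$. At most $m-1$ arms are best, and at least $m$ are not worst. The regret is

$$R(t,C)=\sum_{j\text{ worst}}[\mu(\theta_*)-\mu(\theta_j)]\,ET^j(t)+\sum_{j\text{ best}}[\mu(\theta_j)-\mu(\theta_*)]\,E[t-T^j(t)].\tag{1}$$

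A rule is *uniformly good* if $R(t,C)=o(t^\epsilon)$ for all $C$ and all $\epsilon>0$. Such rules obey the bound of [8] for $m=1$ and of [1,2] for general $m$:

$$\liminf\frac{R(t,C)}{\log t}\ \ge\ c(C):=\sum_{j\text{ worst}}\frac{\mu(\theta_*)-\mu(\theta_j)}{I(\theta_j,\theta_*)},\tag{2}$$

where $I$ is the Kullback–Leibler number. A rule is *efficient* if $\limsup R(t,C)/\log t\le c(C)$ for every $C$. It is *logarithmic* if $R(t,C)=O(\log t)$ for every $C$.

The efficient rule of [1] keeps reassessing its idle arms. Every $N$ steps an idle arm gets a new upper bound, computed from the current time, and this is compared with an estimate of the border. This happens even if the arm has produced nothing new. In the discounted problem with $m=1$, by contrast, it is optimal to rank the arms by indices that each computes from its own rewards alone [4]. We ask how often information from outside an arm must enter its index if the rule is to be efficient.

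Fix in advance integer *revision times* $0=t_0<t_1<\cdots$. At time $t_k$ the controller inspects the whole history and issues a function $g_k^j$ to each arm $j$. During *epoch* $k$, that is for $t_k\le t<t_{k+1}$, the arms played at $t+1$ are the $m$ with the largest indices

$$g_k^j\big(X^j(1),\dots,X^j(T^j(t))\big)\in[-\infty,\infty],$$

ties being broken by the labels. The functions may also depend on an auxiliary random variable independent of the rewards. We call this an *index rule*. It is *blind* if the functions do not depend on the history, so that a revision only tells the arms the time. An upper confidence bound rule with an occasionally updated clock is blind. Put

$$\rho=\limsup_{k\to\infty}\frac{\log t_{k+1}}{\log t_k}.$$

Under conditions A1–A3 below, of which the main one is concavity of $\log f$ in $\theta$, Theorems 1–3 give the following answer.

| Index rules | An efficient rule exists iff | A logarithmic rule exists iff | Revisions by time $t$ needed for efficiency |
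|---|---|---|---|
| $N\ge m+2$ | $\rho\le2$ | $\rho<\infty$ | $(1+o(1))\log_2\log t$ |
| $N=m+1$ | $\log t_{k+1}=o(t_k)$ | $\log t_{k+1}=o(t_k)$ | $\log^*t+O(1)$ |
| blind, any $N>m$ | $\rho=1$ | $\rho<\infty$ | more than any multiple of $\log\log t$ |

Here $\log^*t$ is the number of logarithms needed to bring $t$ below 1. The last column follows from the second. Its first two entries are attained by $t_{k+1}=t_k^2$ and $t_{k+1}=\lceil\exp\sqrt{t_k}\rceil$.

Heuristically, an index rule can recover within an epoch from one misjudged arm, but not from two. An efficient rule misjudges a given idle arm at time $t$ with probability about $1/t$. With two idle arms, an epoch starting at $t$ may therefore last about $t^2$ steps. With one idle arm, the second mistake must concern a heavily sampled arm, and it is exponentially unlikely.

## Necessary revisions

The closest earlier work is that of Gore and Kalyanakrishnan [5]. They show that indices which depend only on an arm's own history, and change only when it is played, cannot give optimal regret. This is the case of no revisions. Their argument observes that the two inferior arms of a three-armed problem replay a two-armed problem, and the proof of Theorem 1(b) uses a related comparison. At the other extreme, upper confidence bounds revised at every step are efficient for multiple plays [9].

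Sparse updating has also been studied for rules that restart [3], and for batched rules, which get no feedback between updates. For the latter, with $m=1$ and an unknown horizon, no constant multiple of $\log\log t$ batches gives efficiency [7]. Our tools are the change of measure of [8] and the running minimum of an index, familiar from [10].

The following conditions hold throughout.

A1. $\mu(\theta)$ is finite and strictly increasing on $\mathbb R$.

A2. $I(\theta,\lambda)<\infty$ for $\theta<\lambda$.

A3. $f(x,\theta)>0$, and $\log f(x,\theta)$ is concave in $\theta$.

Apart from positivity, these are among the conditions of [1]. They cover the Gaussian and double exponential location families, and the Bernoulli and Poisson families in their natural parameters. They make $I(\theta,\cdot)$ convex, continuous and strictly increasing on $[\theta,\infty)$.

The *oversampling factor* of a rule at $C$ is the infimum of those $\alpha$ for which

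$$P_C\{T^j(t)\le\alpha\log t/I(\theta_j,\theta_*)\}\to1\quad\text{for every worst arm }j.$$

Define

$$\alpha(\rho)=\max\Big\{1,\ \frac{\sqrt{1+4\rho}-1}{2}\Big\}.$$

**Theorem 1.** Consider a uniformly good index rule and any configuration $C$ with distinct parameters.

(a) If $R(t,C)=O(\log t)$, then $\log t_{k+1}=o(t_k)$.

(b) Let $N\ge m+2$. The oversampling factor at $C$ is at least $\alpha(\rho)$. If $R(t,C)=O(\log t)$, then $\rho<\infty$. If $\limsup R(t,C)/\log t\le c(C)$, then $\rho\le2$.

(c) Let the rule be blind. If it is logarithmic, then $\rho<\infty$. If it is efficient, then $\rho=1$.

For example, with $N\ge m+2$ the schedule $t_{k+1}=t_k^6$ forces a factor of 2. Theorem 2 will show that $\alpha(\rho)$ is attained.

We need two lemmas. Fix an epoch $k$, and append the arm's label to each index so that different arms never tie. Let $H(t)$ be the largest index among the arms left idle by the decision at time $t$. An arm is played exactly when its index exceeds $H(t)$. The $N-m$ idle arms keep their indices, so

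$$H(t)\text{ is nonincreasing within an epoch.}\tag{3}$$

Let $G^j[a,b]$ be the least index that $g_k^j$ assigns at the counts $a,\dots,b$. It depends only on $g_k^j$ and the sequence $X^j$. We say that

- arm $i$ *clears* $[a,b]$ by time $t$ if $T^i(t_k)\le a\le b<T^i(t)$;
- arm $j$ *stalls* in $[a',b']$ after time $t$ if $a'\le T^j(t)$ and $T^j(2t)\le b'<t$.

**Lemma 1.** Let $t_k\le t\le t_{k+1}/2$, and let arm $i$ clear $[a,b]$ by time $t$.

(a) If arm $j$ stalls in $[a',b']$ after time $t$, then $G^i[a,b]>G^j[a',b']$.

(b) If $Q$ is a set of $m$ arms other than $i$, then $G^i[a,b]>\min_{q\in Q}G^q[T^q(t_k),t]$.

*Proof.* At some decision time in $[t_k,t)$, arm $i$ is chosen with index $G^i[a,b]$. A member of $Q$ is idle then, which gives (b). Also $G^i[a,b]>H(t)$ by (3). A stalling arm is idle at some decision time in $[t,2t)$, with its count in $[a',b']$. Its index then is at most $H(t)$, which gives (a). ∎

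A step is an *error* for a configuration if some idle arm has a larger parameter than some played arm. Equivalently, a best arm is idle or a worst arm is played. The expected number of errors is at most a constant times the regret. An event is *likely* if its probability tends to 1 as $k\to\infty$.

**Lemma 2.** Fix a uniformly good rule and configurations $C,C'$ with $\theta_j\le\theta_j'$ for all $j$. Let the integers $a_j,s,L$ depend on $k$, with $s\to\infty$, $\log L=O(\log s)$, and

$$\gamma\sum_j a_jI(\theta_j,\theta'_j)\le\log s$$

for a constant $\gamma>1$. Give the first $a_j$ rewards of each arm $j$ the parameter $\theta_j$, and the later ones the parameter $\theta_j'$.

(a) It is likely that fewer than $s/2$ of the first $L$ steps are errors for $C'$.

(b) Suppose $\theta_j<\theta'_j$ and leaving arm $j$ idle is always an error for $C'$. Then $T^j(s)>a_j$ is likely, and it remains so if the later rewards of arm $j$ are given any other parameter.

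*Proof.* Let $P$ be the law described, and let $Z$ be its log likelihood ratio to $P_{C'}$. Then $Z$ is a sum of $O(\log s)$ independent integrable terms of at most $N$ kinds, and its mean is at most $\gamma^{-1}\log s$. Take $\gamma^{-1}<\eta<1$. By the law of large numbers, for any events $B$,

$$P(B)\le P\{Z>\eta\log s\}+s^\eta P_{C'}(B)=o(1)+s^\eta P_{C'}(B).$$

If $B$ is the event of at least $s/2$ errors, Markov's inequality gives $P_{C'}(B)\le s^{-1+o(1)}$. This proves (a).

For (b), the event $\{T^j(s)\le a_j\}$ entails at least $s-a_j\ge s/2$ errors in $s$ steps. It does not depend on the later rewards of arm $j$. ∎

Raising one worst arm to just above $\theta_*$ in (b) recovers the fact behind (2): for every $\epsilon>0$,

$$P_C\{T^j(t)\ge(1-\epsilon)\log t/I(\theta_j,\theta_*)\}\to1.\tag{4}$$

*Proof of Theorem 1.* Call $\kappa>1/I(\theta_j,\theta_*)$ a *ceiling* for the worst arm $j$ at $C$ if

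$$\limsup P_C\{T^j(t)>\kappa\log t\}\le1/4 .$$

If $R(t,C)=O(\log t)$, ceilings exist by Markov's inequality. If $\limsup R(t,C)/\log t\le c(C)$, then (1) and (4) force $ET^j(t)/\log t\to1/I(\theta_j,\theta_*)$. By (4) again, $T^j(t)/\log t$ has this limit in probability. In that case every $\kappa>1/I(\theta_j,\theta_*)$ is a ceiling.

Let $p$ be the border arm of $C$, and fix $\gamma>1$. All new parameters below lie above $\theta_*$ and below those of the best arms. We compare several *runs* of the rule. They share the auxiliary random variable and all rewards that are not explicitly replaced. Replacement rewards are independent of everything else.

*Part (b).* Take two worst arms $i,j$ with ceilings $\kappa_i,\kappa_j$, and take $\theta_*<z<z'$. Put $J_i=I(\theta_i,z)$, $J_j=I(\theta_j,z')$, and

$$a_0=\lceil\kappa_i\log t_k\rceil,\quad s=\lceil e^{\gamma a_0J_i}\rceil,\quad a_1=\lceil\kappa_j\log4s\rceil,\quad L=\lceil e^{\gamma(a_0J_i+a_1J_j)}\rceil .$$

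For large $k$ we have $t_k<s<L$ and $a_1<s$.

Run 1 has configuration $C$. With probability at least $1/2-o(1)$, it satisfies

$$T^i(t_k)\le a_0,\qquad T^j(4s)\le a_1,\qquad T^p(2s)>s.$$

In run 2, the rewards of arm $i$ after the first $a_0$ have parameter $z$. It is likely that in this run

$$T^p(2L)\le s,\qquad T^j(L)>a_1 .$$

The first inequality follows from Lemma 2(a) with $\theta'_i=z$, which makes $p$ a worst arm. The second follows from Lemma 2(b) with $\theta_i'=z$ and $\theta'_j=z'$, and with $L$ in place of $s$.

For large $k$, all five inequalities hold together with positive probability. The two runs then agree up to $t_k$ and receive the same functions. Suppose $4L\le t_{k+1}$. Lemma 1(a), applied to run 1 at time $2s$ and to run 2 at time $L$, gives

$$G^p[T^p(t_k),s]>G^j[T^j(t_k),a_1]>G^p[T^p(t_k),s],$$

which is impossible. Hence $t_{k+1}<4L$ for all large $k$. Letting $\gamma\downarrow1$ and $z'\downarrow\theta_*$, we obtain

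$$\rho\le\kappa_iI(\theta_i,\theta_*)\,\big[1+\kappa_jI(\theta_j,\theta_*)\big].$$

With (4) and the facts about ceilings, this gives all three assertions.

*Parts (a) and (c).* Take a worst arm $j$ and parameters $\theta_*<z<y<y'$. Let $Q$ consist of $p$ and the $m-1$ best arms. Let $\kappa$ be a ceiling for $j$ at $C$. In part (c), let it also be a ceiling at the configuration in which $\theta_p$ is raised to $y$.

Put $r=t_k$ in part (a) and $r=0$ in part (c). With $D=rI(\theta_*,y)$ and $J=I(\theta_j,y')$, define

$$a_0=\lceil\kappa\log t_k\rceil,\quad s=\lceil e^{\gamma(D+a_0J)}\rceil,\quad a_1=\lceil\kappa\log4s\rceil,\quad L=\lceil e^{\gamma(D+a_1J)}\rceil .$$

For large $k$ we have $a_0\le a_1<s$ and $t_k<s\le L$. Also $\log L=O(\log s)$.

Let $\tilde X^p$ agree with $X^p$ for $r$ terms and then have parameter $y$. Let $\tilde X^j$ agree with $X^j$ for $a_0$ terms and then have parameter $z$. Lemma 2 gives the following likely events. Part (b) of that lemma is used for run 2, and part (a) for the others.

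| Run | Sequences | Changes in $C'$ | Likely event |
|---|---|---|---|
| 1 | $X^p,X^j$ | none | $T^p(2s)>s$ |
| 2 | $\tilde X^p,X^j$ | $\theta'_p=y,\ \theta'_j=y'$ | $T^j(L)>a_1$ |
| 3 | $\tilde X^p,\tilde X^j$ | $\theta'_p=y,\ \theta'_j=z$ | $T^q(2L)>L$ for all $q\in Q$, and $T^j(4L)\le s$ |
| 4 | $X^p,\tilde X^j$ | $\theta'_j=z$ | $T^j(2s)>s$ and $T^p(4s)\le s$ |

With probability at least $1/4-o(1)$ we also have $T^j(t_k)\le a_0$ in runs 1 and 2, and $T^j(4s)\le a_1$ in run 1. Fix an outcome at which all these events hold.

Runs 1 and 4 agree until arm $j$ yields its $(a_0+1)$th reward, and so do runs 2 and 3. In particular, each pair agrees up to $t_k$. It also follows that $T^j(2s)\ge a_0$ in run 1 and $T^j(2L)\ge a_0$ in run 3. All four runs receive the same functions at $t_k$: in (a) because they have the same history, and in (c) because the rule is blind.

Suppose $4L\le t_{k+1}$. Write $\tilde G$ for minima computed from the sequences of run 3. Apply Lemma 1 to runs 1, 2, 3, 4 at times $2s$, $L$, $2L$, $2s$, using its part (b) for run 2. This gives

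$$G^p[T^p(t_k),s]>G^j[a_0,a_1]>\min_{q\in Q}\tilde G^q[T^q(t_k),L]>\tilde G^j[a_0,s]>G^p[T^p(t_k),s].$$

The counts at $t_k$ are those of runs 1 and 4 in the outer terms, and those of runs 2 and 3 in the middle term. This cycle is impossible, so $t_{k+1}<4L$ for all large $k$.

In part (a) we conclude that

$$\limsup\frac{\log t_{k+1}}{t_k}\le\gamma(1+\gamma\kappa J)\,I(\theta_*,y).$$

The right side tends to 0 as $y'\downarrow\theta_*$.

In part (c) we conclude that $\rho\le(\gamma\kappa J)^2<\infty$. For an efficient rule, every $\kappa>1/I(\theta_j,\theta_*)$ is a ceiling at both configurations. Then $\gamma\kappa J$ can be brought arbitrarily close to 1. ∎

## Rules that attain the bounds

For a single arm, let $\ell_a(\lambda)$ be the log likelihood of its first $a$ rewards. We use the maximum likelihood estimate and the mixture statistic of [1]:

$$\hat\theta(a)=\inf\{\lambda:\ \ell_a\text{ is nonincreasing on }[\lambda,\infty)\},\qquad W(a,\lambda)=\int_0^\infty e^{\ell_a(\lambda-s)-\ell_a(\lambda)}e^{-s}\,ds .$$

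Here $\inf\emptyset=\infty$. By A3, $W(a,\lambda)$ is nondecreasing in $\lambda$.

**Lemma 3.** Let the arm have parameter $\theta$.

(a) The variable $M=\sup_{a\ge0}W(a,\theta)$ satisfies $M\ge1$ and $P\{M\ge x\}\le1/x$.

(b) Let $\lambda>\theta$. Almost surely $W(a,\lambda)$ is finite for every $a$, and $a^{-1}\log W(a,\lambda)\to I(\theta,\lambda)$. For some $c>0$, the last $a$ with $\log W(a,\lambda)\le ca$ has finite mean.

(c) For each $\epsilon>0$ there is $\delta(\epsilon)>0$ such that, for all $n$ and all $|\theta|\le1/\epsilon$,

$$P\{|\hat\theta(a)-\theta|>\epsilon\text{ for some }a\ge n\}\le2e^{-n\delta(\epsilon)}.$$

*Proof.* Part (a) is the maximal inequality for the nonnegative martingale $W(a,\theta)$.

Let $d(\theta,\lambda)=-\log\int\sqrt{f(x,\theta)f(x,\lambda)}\,\nu(dx)$. This is positive for $\lambda\ne\theta$, and it is continuous by Scheffé's theorem. The maximal inequality for the martingale $\exp\{[\ell_a(\lambda)-\ell_a(\theta)]/2+a\,d(\theta,\lambda)\}$ gives

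$$P\{\ell_a(\lambda)-\ell_a(\theta)\ge-a\,d(\theta,\lambda)\text{ for some }a\ge n\}\le e^{-n\,d(\theta,\lambda)/2}.\tag{5}$$

If $|\hat\theta(a)-\theta|>\epsilon$, concavity gives $\ell_a(\theta\pm\epsilon)\ge\ell_a(\theta)$ for one choice of sign. So (5) and compactness prove (c).

For (b), note that $W(a,\lambda)e^{\ell_a(\lambda)-\ell_a(\theta)}$ is a nonnegative martingale, hence almost surely bounded. The strong law then gives $\limsup a^{-1}\log W\le I(\theta,\lambda)$. For small $\eta>0$, the minimum of $\ell_a$ on $[\theta,\theta+\eta]$ occurs at an endpoint. Restricting the integral to this interval gives $\liminf a^{-1}\log W\ge I(\theta,\lambda)-I(\theta,\theta+\eta)$. Let $\eta\downarrow0$.

Finally take $\eta=(\lambda-\theta)/3$ and $d=d(\theta,\theta+\eta)$. If $\ell_a(\theta+\eta)-\ell_a(\theta)<-ad$, concavity gives $\ell_a-\ell_a(\lambda)\ge ad$ on $[\theta+\eta,\theta+2\eta]$. Then $W(a,\lambda)\ge(e^{-\eta}-e^{-2\eta})e^{ad}$, and (5) proves the last assertion with $c=d/2$. ∎

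The idea of the rule is to announce an estimate of the border at each revision. Between revisions the counts of the border arms serve as a clock, as the leader's count does in the rule of Honda and Takemura [6]. If an idle arm turns out to lie above the announced border, it may displace a border arm and stop this clock. We therefore make it wait until the other arms have been tested further.

Assume either that $N=m+1$ and $\log t_{k+1}=o(t_k)$, or that $N\ge m+2$ and $\rho<\infty$. Put

$$\varphi(x)=x\log^3(x+e),\qquad n_k=\Big\lceil\min\big\{(\log t_{k+1})^2,\ (t_k\log t_{k+1})^{1/2}\big\}\Big\rceil .$$

The sequence $n_k$ is nondecreasing, $n_k=o(t_k)$, and $n_k/\log t_{k+1}\to\infty$. Choose $\epsilon_k\to0$ so slowly that $n_k\delta(\epsilon_k)\ge3\log t_{k+1}$ for large $k$.

If $N=m+1$, put $\alpha=1$ and $\psi=\varphi$. If $N\ge m+2$, put $\alpha=\alpha(\rho)$. Then choose $\psi$ so that $\psi/\varphi$ is nondecreasing and at least 1, $\log\psi(x)\sim\alpha\log x$, and for $k\ge1$

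$$u_k\,\psi(b_k)\ge\varphi(t_{k+1}),\qquad\text{where }u_k=\psi(t_k/4N),\quad b_k=\lceil\varphi^{-1}(u_k)\rceil .\tag{6}$$

[Note: For $\psi(x)=\varphi(x)(1+x)^{\alpha-1}$, the left side of (6) is $t_k^{\alpha+\alpha^2+o(1)}$. Since $\alpha+\alpha^2\ge\rho$, the ratio $r_k$ of the right side to the left is at most $t_k^{o(1)}$. It suffices to multiply $\psi(x)$ by the largest of 1 and the $r_k$ with $1\le t_k\le4Nx$.]

Observe that $b_k\ge t_k/4N$ and $\psi(x+1)\ge\psi(x)+1$. The rule is as follows.

1. At time $t_k$, call an arm *well-sampled* if its count exceeds $n_k$. Let $\lambda_k$ be the $m$th largest estimate among the well-sampled arms. Put $\lambda_k^-=\lambda_k-\epsilon_k$ and $\lambda_k^+=\lambda_k+2\epsilon_k$. If $\lambda_k$ is undefined or infinite, issue constant indices for this epoch.

2. If $N=m+1$, call the epoch *plain*. If $N\ge m+2$, call it *settled* when every arm $j$ that is not well-sampled has $W^j(a,\lambda_k^+)\ge u_k$ for some $a\le T^j(t_k)$, and *unsettled* otherwise.

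3. During the epoch, play the $m$ arms with the smallest *keys*. The index is minus the key. An arm with count $a$ finds its key as follows.

   (a) If the epoch is unsettled and $a\le n_k$, the arm is *urgent* and has key $-3$.

   (b) If $a>n_k$ and $\hat\theta(a)>\lambda_k^+$, the arm is *promoted* and has key $\beta+(1+e^{\hat\theta(a)})^{-1}$. Here $\beta=\psi(b_k)$ if the epoch is settled and either the arm was not well-sampled at $t_k$ or $a>6Nb_k$. In all other cases $\beta=-2$.

   (c) Otherwise the arm is *ordinary* and has key $\max\{W(a,\lambda_k^-),\psi(a)\}$.

**Theorem 2.** If $N=m+1$ and $\log t_{k+1}=o(t_k)$, this rule is efficient. If $N\ge m+2$ and $\rho<\infty$, then at every $C$ its oversampling factor is at most $\alpha(\rho)$, and

$$\limsup R(t,C)/\log t\le\alpha(\rho)\,c(C).$$

In particular, it is efficient when $\rho\le2$.

*Proof.* Fix $C$, with ties allowed. If all parameters are equal there is nothing to prove. Otherwise let $\Delta$ be their least positive difference. Constants in $O(\cdot)$ will not depend on the sample path.

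There are a constant $c>0$ and an integer random variable $S\ge2$, with $ES<\infty$, that have the following properties.

- (S1) $M^iM^j<\varphi(S)$ for all $i\ne j$. In particular, $M^i<\psi(S)$.
- (S2) $\log W^j(a,\theta_j+\Delta/2)\ge ca$ for all $j$ and all $a\ge S$.
- (S3) Whenever $t_{k+1}>S$, we have $|\hat\theta^j(a)-\theta_j|\le\epsilon_k$ for all $j$ and all $a>n_k$. For these $k$ also $4\epsilon_k<\Delta$, $n_k<t_k/4N$, and, if $N\ge m+2$, $t_{k+1}\le t_k^{\rho+1}$.

For (S1), independence and Lemma 3(a) give $P\{M^iM^j\ge x\}\le(1+\log x)/x$. This is summable along $x=\varphi(n)$. Property (S2) is Lemma 3(b). In (S3), the deterministic conditions hold for large $k$. The estimates then fail with probability at most $2Nt_{k+1}^{-3}$, and $\sum_k t_{k+1}^{-2}<\infty$.

From now on we consider only decision times $t>S$ and the epochs that contain them. At $t_k$, the $m$ most played arms have counts at least $t_k/N$, so they are well-sampled. Let $v_k\le\theta_*$ be the $m$th largest true parameter among the well-sampled arms. Then $|\lambda_k-v_k|\le\epsilon_k$.

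Call arm $j$ *high* if $\theta_j>v_k$, and *missed* if it is high but not well-sampled at $t_k$. By (S3), the promoted arms are exactly the high arms with counts above $n_k$. Their estimates respect the strict order of their parameters. Moreover,

$$W^j(a,\lambda_k^-)\le M^j\ \text{ if }\theta_j\ge v_k,\qquad W^j(a,\lambda_k^+)\le M^j\ \text{ if }j\text{ is high}.\tag{7}$$

At most $m-1$ high arms are well-sampled. So an epoch with no missed arm has $v_k=\theta_*$. Call an epoch *clean* if it has no missed arm and is plain or settled.

*Step 1. In a clean epoch, the best arms are always played.*

The best arms are promoted and all others are ordinary. The claim is clear as long as every best arm has $\beta=-2$. In a plain epoch this is always so. In a settled epoch it holds for the first $N(b_k+1)+1$ decisions, because $t_k+N(b_k+1)\le6Nb_k$.

Each of these decisions plays an ordinary arm. If the epoch lasts that long, one of them plays an ordinary arm with count above $b_k$. Its key is at least $\psi(b_k)+1$, which exceeds every possible promoted key. By (3), the promoted arms are played for the rest of the epoch.

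*Step 2. Suppose the epoch is not clean, and every played arm has count above $B_k=\max\{6NS,n_k\}$. Then all best arms are played. If $v_k<\theta_*$, the step is not an error.*

If the epoch is settled, it has a missed arm $j$, and $M^j\ge u_k$ by (7). Then (S1) gives $b_k\le S$. Thus, in any epoch that is not clean, all promoted keys are below $\psi(S+1)$.

No played arm is urgent, so no arm is. A high arm that is ordinary has count at most $n_k$. By (7), every high arm therefore has key at most $\psi(B_k)$. A played ordinary arm has a larger key and is not high. Consequently, if an ordinary arm is played, so is every high arm.

When $v_k=\theta_*$, the high arms are the best arms, and there are at most $m-1$ of them. Some ordinary arm is played, and the claim follows.

When $v_k<\theta_*$, there are at least $m$ high arms. No ordinary arm can be played, so all played arms are promoted. Suppose an idle arm $i$ has a larger parameter than some played arm. Then there are $m+1$ high arms besides an arm with parameter $v_k$, so $N\ge m+2$.

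The played arms have the largest value of $\beta$ in use during the epoch, since in a settled epoch their counts exceed $6NS\ge6Nb_k$. If $i$ were promoted, its key would be smaller than that of a played arm. Hence its count is at most $n_k$. As $i$ is not urgent, the epoch is settled.

Since $i$ is idle, its key is at least $\psi(b_k)>\psi(n_k)$. By (7), $M^i\ge\psi(b_k)$. Also, one of the $m$ played arms, say $i'$, is missed, so $M^{i'}\ge u_k$. Now (6) gives

$$M^iM^{i'}\ge\varphi(t_{k+1})>\varphi(S),$$

contrary to (S1).

*Step 3. Suppose $v_k=\theta_*$, and the decision at $t$ plays a worst arm $j$ that is not urgent. Then its count $a$ satisfies*

$$W^j(a,\lambda_k^-)\le\psi(t).\tag{8}$$

Arm $j$ is ordinary, and some arm that is not worst is idle. If that arm is ordinary, its key is at most $\psi(t)$ by (7). If it is promoted, the epoch is not clean by Step 1, so its key is below $\psi(S+1)\le\psi(t)$. This proves (8). Since $\lambda_k^-\ge\theta_j+\Delta/2$, (S2) and (8) give $a\le S+O(\log t)$.

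*Step 4. Every epoch that is not clean has $B_k=O(S)$.*

For any $B$, at most $N(B+1)$ steps ever play an arm whose count is at most $B$. By Steps 1–3, the number of errors up to time $t_k$ is therefore $O(S+n_k+\log t_k)$. Since $n_k=o(t_k)$, there is a constant $K\ge8N$ such that this number is below $t_k/N$ whenever $t_k>KS$.

For such $k$, the $m$ most played arms are not worst, and all best arms are well-sampled. Thus $v_k=\theta_*$ and no arm is missed. If $N=m+1$, the epoch is clean, and Step 4 follows because $n_k<t_k$.

Now let $N\ge m+2$ and $t_k>2(KS)^{\rho+1}$. At most $t_k/4+N$ steps play an arm with count at most $t_k/4N$. So at some decision time $s\in[t_k/2,t_k)$, all played arms have counts above $t_k/4N$. By (S3), the epoch $k'$ containing $s$ has $t_{k'}>KS$, so $v_{k'}=\theta_*$. One of the arms played at $s$ is then ordinary, and its key exceeds $u_k$.

Let $j$ be any arm that is not well-sampled at $t_k$. It is not best. At time $s$ it is idle and ordinary, and its count is below $t_k/4N$. Its key exceeds $u_k$, so

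$$W^j(T^j(s),\lambda_{k'}^-)>u_k .$$

Since $\lambda_{k'}^-\le\theta_*\le\lambda_k^+$, epoch $k$ is settled, and hence clean. Any epoch that is not clean thus has $t_k\le2(KS)^{\rho+1}$, and so $n_k=O(\log^2S)$. This completes Step 4.

By Steps 1–4, outside $O(S)$ exceptional steps all best arms are played and every play of a worst arm satisfies (8). The expression (1), taken without expectations, is therefore $O(S+\log t)$.

Almost surely $\lambda_k^-\to\theta_*$. So (8), Lemma 3(b) and the continuity of $I$ give

$$\limsup T^j(t)/\log t\le\alpha/I(\theta_j,\theta_*)\quad\text{a.s.}$$

for each worst arm. Since $ES<\infty$, the reverse Fatou lemma gives the bound on the regret. ∎

For blind rules, it is enough to rank the arms by upper bounds of the kind used in [1], with the end of the epoch in place of the time:

$$U^j=\inf\{\lambda:\ W^j(T^j(t),\lambda)>\varphi(t_{k+1})\}.$$

The argument is a routine one for confidence bounds, and we include it to complete the table.

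**Theorem 3.** This blind rule is logarithmic if $\rho<\infty$, and efficient if $\rho=1$.

*Proof.* Take $S$ satisfying (S1) and (S2). After time $S$, every arm has $U^j\ge\theta_j$. By (S2), only $O(S+\log t)$ of the first $t$ steps play an arm with $U^j>\theta_j+\Delta/2$. Every error after time $S$ is such a step, so the rule is logarithmic.

Let $\rho=1$, so that $\varphi(t_{k+1})=t^{1+o(1)}$ throughout epoch $k$. After time $S$, a worst arm is played only when $U^j\ge\theta_*$. Lemma 3(b) then gives $\limsup T^j(t)/\log t\le1/I(\theta_j,\theta_*)$ almost surely.

For large $t$, some decision time $s\in[t/2,t]$ plays only arms with $U^j\le\theta_j+\Delta/2$. One of these arms is not best. Hence, at time $s$, every arm that is not best has index at most $\theta_*+\Delta/2$.

Choose $\theta_*+\Delta/2<\lambda<\lambda'<\theta_*+\Delta$. Each such arm has $W^j(T^j(s),\lambda)>t/2$, so $T^j(t)\ge(1-o(1))\log t/I(\theta_j,\lambda)$. Since $I(\theta_j,\lambda')>I(\theta_j,\lambda)$, its index is at most $\lambda'$ at all large $t$. The best arms are therefore idle only finitely often. The reverse Fatou lemma finishes the proof. ∎

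## Final remarks

Theorem 1 depends on two features of the model: the revision times are fixed in advance, and between revisions an arm is not told the times at which it is played. It does not cover revisions that the arms themselves trigger, or indices that are redrawn at every step, as in Thompson sampling.

For $N\ge m+2$ and $2<\rho<\infty$, the best oversampling factor at a configuration with distinct parameters is exactly $\alpha(\rho)$. For expected regret there, we have shown that every uniformly good index rule has $\limsup R(t,C)/\log t>c(C)$, and that some rule keeps this limit at or below $\alpha(\rho)c(C)$. The best constant for expected regret in that range is left open, as is the best constant for blind rules with $1<\rho<\infty$.
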